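# A Tight Memory Lower Bound for Fully Single Loop Algorithms in Bilevel and Multilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much state a fully single loop algorithm must keep. The algorithm FSLA of Li, Gu and Huang removes the inner loops of bilevel optimization by storing an auxiliary vector of $n$ numbers next to the $m$ outer and $n$ inner variables. We prove that this vector can be neither dropped nor appreciably compressed. Consider an iteration that submits $q\le\min(m,n)/128$ vectors to a derivative oracle per step, and whose fixed points exist and are stationary. It must carry at least $m+2n-18q$ real numbers, even if its rules are nonlinear, contain branches and use unlimited scratch memory. The state doubles again with every further level. For $L$ levels of large dimension $n$ we prove the lower bound $(2^L-1)(n-6q)$, and a recursive version of FSLA attains $(2^L-1)n$. Nested loops need only $O(Ln)$ numbers on the same problems. Finally, we prove nearly matching bounds in bits for every accuracy $\epsilon$.

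## 1 Introduction

In this paper, we ask what it costs to remove the loops from bilevel optimization. The hyper-gradient depends on two implicit objects: the inner solution, and the solution of a linear system in the inner Hessian. Li, Gu and Huang (2022) observed that earlier single loop methods still ran a loop for the second object. Their Fully Single Loop Algorithm (FSLA) carries an estimate $v$ of it between iterations, so that each iteration makes a constant number of oracle calls.

The price is memory. In learning tasks the inner variable $\omega$ is the model, and $v$ is as large as a second copy. There are plausible ways to avoid this price. Only $m$ linear functionals of $v$ enter the hyper-gradient, so a sketch of $v$ might suffice. One might also pack $\omega$ and $v$ into one vector and separate them with a few extra oracle calls.

We show that no such idea gives an exact algorithm. A fixed point is a certificate: the state and one iteration's oracle answers must prove stationarity. This forces the queries to span the solution and all its adjoint vectors. From any given state that event is very unlikely on a random problem, so the state space must be large. Our contributions are the following:

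1. We give a general formulation of fully single loop algorithms. Within it, the $m+2n$ numbers stored by FSLA are optimal up to an additive $18q$. With fewer, a smooth iteration has no linearly stable fixed point at the solution, on almost every problem of a quadratic family.
2. For $L$ levels of dimensions $n_1,\dots,n_L$, we show that the optimal state dimension is $\sum_l2^{l-1}n_l$, up to an additive $6q(2^L-1)$. Removing the loops therefore has an exponential cost in memory.
3. We prove a finite precision version that assumes no continuity at all. It implies that storing only $(\lambda,\omega)$ to precision $\epsilon$ forces $\Omega(\log(1/\epsilon))$ queries per iteration in high dimension.

**Organization:** Section 2 discusses earlier work. Section 3 defines the class of algorithms, and Section 4 extends FSLA to $L$ levels. Section 5 states the lower bounds and Section 6 concludes. The remaining proofs are in the appendices.

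**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $s_{\min}$ is the smallest singular value of a tall matrix, and $e_i$ is a standard basis vector. We write
$$\bar n=\sum_ln_l,\qquad d=\max_ln_l,\qquad \varrho=d/\min_ln_l,\qquad D^*=\sum_l2^{l-1}n_l .$$

## 2 Related Works

Ghadimi and Wang (2018) and Hong et al. (2023) estimate the hyper-gradient by a Neumann series of length $O(\log(1/\epsilon))$. FSLA, AmIGO (Arbel and Mairal 2022) and SOBA (Dagréou et al. 2022) keep an auxiliary vector instead. Zhang et al. (2026) reduce the working memory of such methods with random subspaces, but retain the inner and auxiliary states. Gradient methods with more levels are studied by Sato, Tanaka and Takeda (2021) and, for implicit compositions, by Wang and Ma (2026).

The closest bilevel result is due to Ji et al. (2022, Theorem 4). They show that back-propagation through a constant number of warm-started inner steps has a non-vanishing error. Zhou et al. (2026) sharpen the analysis of that method. These results concern one algorithm without an auxiliary state, whereas ours covers arbitrary rules and arbitrary encodings of the state. Oracle lower bounds (Chen, Ji and Zhang 2026; Pan and Yang 2026) place no limit on memory, and the memory bounds of Marsden et al. (2022) concern nonsmooth single level problems. We know of no earlier lower bound on the state of a general bilevel or multilevel iteration.

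Our question is the bilevel analogue of *minimal lifting* in operator splitting (Ryu 2020; Malitsky and Tam 2023), and our notion of exactness is modeled on their fixed-point encodings. Their schemes evaluate each resolvent once and combine the results linearly. Treating an equilibrium as a certificate and bounding its size goes back to mechanism design (Mount and Reiter 1974) and self-stabilization (Dolev, Gouda and Schneider 1999).

Two tools in our proof are borrowed: conditioning a Gaussian matrix on adaptive products (Simchowitz, El Alaoui and Recht 2018), and the telescoping determinant used for linear bandits (Abbasi-Yadkori, Pál and Szepesvári 2011).

## 3 A General Formulation of Fully Single Loop Algorithms

The bilevel problem is
$$\min_{\lambda\in\mathbb R^m} f(\lambda):=F(\lambda,\omega_\lambda)\quad\text{s.t.}\quad\omega_\lambda=\arg\min_{\omega\in\mathbb R^n}G(\lambda,\omega).$$
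With exact derivatives and positive step sizes, iteration $k$ of FSLA is
$$\begin{aligned}
\lambda^+&=\lambda-\alpha_k\big(\partial_\lambda F(\lambda,\omega)-\partial_{\omega\lambda}G(\lambda,\omega)v\big),\\
\omega^+&=\omega-\gamma_k\,\partial_\omega G(\lambda^+,\omega),\\
v^+&=v-\beta_k\big(\partial_{\omega^2}G(\lambda^+,\omega^+)v-\partial_\omega F(\lambda^+,\omega^+)\big).
\end{aligned}\tag{1}$$

An $L$-level problem has variables $x_l\in\mathbb R^{n_l}$ and objectives $F_l(x_1,\dots,x_L)$. For $l=L,\dots,1$, the reduced objective $f_l(x_1,\dots,x_l)$ is $F_l$ with $x_{l+1},\dots,x_L$ replaced by their responses. The response of level $l$ minimizes $f_l$ over $x_l$. We put $\lambda=x_1$ and $f=f_1$. For $L=2$, we have $F_1=F$ and $F_2=G$.

An iteration submits queries $z_1,\dots,z_q\in\mathbb R^{\bar n}$ one at a time. Each may serve as a point or as a direction. After $z_j$, the oracle reports
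$$F_l(z_{i_0})\qquad\text{and}\qquad\nabla^{k+1}F_l(z_{i_0})[z_{i_1},\dots,z_{i_k}]\in\mathbb R^{\bar n}$$
for all $l$, all $0\le k<L$ and all indices $i_0,\dots,i_k\le j$. This includes gradients, Hessian-vector products and Jacobian-vector products.

**Definition 1.** A *scheme* with $q$ queries consists of a state set $\mathcal S$ and the following rules:

- Borel query rules, which compute $z_j$ from the state and the earlier answers of the current iteration;
- an output rule, which computes $\hat\lambda$ from the state and all answers of the iteration;
- update rules $U_0,U_1,\dots$, where $U_k$ computes the next state from the same data in iteration $k$.

**Definition 2.** A *rest state* for a problem is a state that every $U_k$ leaves unchanged on that problem. A scheme is *$\epsilon$-correct* on a class if every problem in the class has a rest state, and $\|\nabla f(\hat\lambda)\|\le\epsilon$ at every rest state. It is *exact* if it is $0$-correct.

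Computation and memory inside an iteration are free. A double loop method with inner loops of fixed length is thus also a scheme, with a larger $q$. The next lemma shows that exactness follows from the usual kind of convergence guarantee.

**Lemma 1.** *The following schemes are exact.*

1. *FSLA, with $q=4$ and $\mathcal S=\mathbb R^{m+2n}$, on bilevel problems that have a strongly convex inner level and a stationary point.*
2. *Any scheme with the following properties on every problem of the class. Its update is one continuous map of $\mathcal S$. Either some run converges in $\mathcal S$, or $\mathcal S\subset\mathbb R^D$ is compact and convex. From every initial state, $\liminf_k\|\nabla f(\hat\lambda_k)\|=0$.*

*Proof.* *Case (1):* The queries are $(\lambda,\omega)$, $(0,v)$, $(\lambda^+,\omega)$ and $(\lambda^+,\omega^+)$. By Eq. (1), a state is at rest exactly when $\omega=\omega_\lambda$, $v=(\partial_{\omega^2}G)^{-1}\partial_\omega F$ and $\nabla f(\lambda)=0$.

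*Case (2):* A rest state exists, either as the limit of a run or by Brouwer's theorem. The run started at any rest state has constant output, so that output is stationary. ∎

To count real numbers we must exclude encodings such as space-filling curves. Call a rule *piecewise Lipschitz* if its domain is a countable union of sets on each of which it is Lipschitz. Every halting program built from arithmetic, comparisons, rounding and $C^1$ functions has this property. Our bound in bits does not require it.

## 4 A Fully Single Loop Algorithm for L Levels

We extend FSLA by treating the whole state of the lower levels as an inner variable and giving it one adjoint vector. Iterating an adjoint alongside a fixed-point iteration is the piggyback idea of Griewank and Faure (2002).

Put $\xi_L=x_L$, $\mathcal L_L=F_L$ and $\Gamma_L=I$. For $l<L$, let $\nu_l$ have the dimension of $\xi_{l+1}$, choose $\alpha_l>0$, and define
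$$\xi_l=(x_l,\xi_{l+1},\nu_l),\qquad
\mathcal L_l=F_l+\langle\nabla_{\xi_{l+1}}\mathcal L_{l+1},\nu_l\rangle,\qquad
\Gamma_l=\begin{pmatrix}\alpha_lI&0&0\\0&0&\Gamma_{l+1}\\0&\Gamma_{l+1}&0\end{pmatrix}.$$

> **Algorithm 1: FSLA for $L$ levels**
>
> **Input:** an initial state $\xi_1$ and step sizes $\gamma,\alpha_1,\dots,\alpha_{L-1}$.
>
> **Repeat:** output $x_1$ and set $\xi_1\leftarrow\xi_1-\gamma\,\Gamma_1\nabla\mathcal L_1(\xi_1)$.

For $L=2$ this is Eq. (1) with simultaneous updates and $\nu_1=-v$. Call a solution *nondegenerate* if each $f_l$ has zero gradient and positive definite Hessian in $x_l$ there. The responses near it are understood as the smooth branches given by the implicit function theorem.

**Proposition 2.** *Algorithm 1 stores $D^*$ numbers and makes $2^{L-1}$ queries. Every nondegenerate solution of a smooth problem extends to a fixed point which, for suitable step sizes, attracts all nearby states at a linear rate. For a quadratic problem this is the only fixed point, whatever the step sizes.*

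The proof is in Appendix B.

## 5 Theoretical Analysis

We now show that the doubling in Algorithm 1 is necessary. The lower bounds use the following assumption.

**Assumption A (Dimensions).** $L\ge2$, $q\ge2^{L-1}$, and $n_l\ge2^{l+5}q$ for every $l$.

A scheme with fewer queries can be padded with zero vectors. We set
$$N=\sum_{l=1}^L2^{l-1}(n_l-6q)=D^*-6q(2^L-1).$$

### 5.1 The Hard Problems

A problem is a tuple $\theta=(b,A_1,\dots,A_L,B_2^0,B_2^1,\dots,B_L^0,B_L^1)$ with $A_l$ symmetric. Its objectives are
$$F_l=\tfrac12x_l^\top A_lx_l-x_l^\top B_l^0x_{l-1}-x_{l+1}^\top B_{l+1}^1x_l .$$
The middle term is $-b^\top x_1$ for $l=1$, and the last term is absent for $l=L$. Let $\mathcal P$ be the open convex set on which all the *data norms* $\|b\|$, $\|A_l-I\|$, $\|B_l^i\|$ are below $1/100$. Appendix F shows that for $L=2$ these problems can be modified to meet the bounded gradient assumption of Li, Gu and Huang (2022).

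Define
$$M_L=A_L,\qquad S_l^i=M_l^{-1}B_l^i,\qquad M_{l-1}=A_{l-1}-(B_l^1)^\top S_l^0-(B_l^0)^\top S_l^1. \tag{2}$$
If all data norms are at most $\delta\le1/100$, downward induction gives
$$\|M_l-I\|\le2\delta,\qquad\|M_l^{-1}\|\le2,\qquad\|S_l^i\|\le2\delta. \tag{3}$$
Substitution shows that $M_l$ is the Hessian of $f_l$ in $x_l$, and that level $l\ge2$ responds with $S_l^0x_{l-1}$. Hence
$$\nabla f(\lambda;\theta)=M_1\lambda-b,\qquad\lambda^*=M_1^{-1}b .$$
Every level is strongly convex, with condition number below $1.05$.

Let $\mathcal W_l$ be the set of the $2^{l-1}$ binary words $w=w_2\cdots w_l$. Put
$$S^w=S_l^{w_l}\cdots S_2^{w_2},\qquad x^w=S^w\lambda^*\in\mathbb R^{n_l}.$$
For $L=2$, these three vectors are the values of $\lambda$, $\omega$ and $-v$ at the rest state of FSLA. Write $w^-$ for $w$ without its last letter. By Eq. (2), the family $x=(x^w)$ solves $R^w(x)=0$ for all $w$, where
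$$R^w(\xi)=A_l\xi^w-B_l^{w_l}\xi^{w^-}-(B_{l+1}^1)^\top\xi^{w0}-(B_{l+1}^0)^\top\xi^{w1}. \tag{4}$$
The second term is $-b$ for $l=1$, and the last two terms are absent for $l=L$.

Call $\theta\in\mathcal P$ *$\tau$-regular* if, for every $l$, both matrices
$$X_l=[x^w]_{w\in\mathcal W_l},\qquad X_l'=[S^we_i]_{w\in\mathcal W_l,\ i\le2q+1}$$
have $s_{\min}\ge\tau$.

For a scheme in state $s$, let $V_l(s,\theta)\subseteq\mathbb R^{n_l}$ be the span of the $l$-th blocks of its queries. We measure what the queries miss by
$$\Delta(s,\theta)=\max_l\max_{w\in\mathcal W_l}\operatorname{dist}\big(x^w,V_l(s,\theta)\big).$$

### 5.2 Three Lemmas

The first lemma says that a scheme which misses any $x^w$ can be fooled.

**Lemma 3.** *Let $\theta$ be $\tau$-regular with solution $\lambda^*$, and let $s$ be a state. There are a level $l$ and a symmetric matrix $E$ with $\|E\|\le2$ for which the following holds. Let $\theta_t$ be $\theta$ with $A_l$ replaced by $A_l+tE$. In state $s$, the scheme receives the same answers on $\theta_t$ as on $\theta$. Moreover, if $0<t<\tau$ and $\theta_t\in\mathcal P$, then*
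$$\|\nabla f(\lambda^*;\theta_t)\|\ge t(\tau-t)\,\Delta(s,\theta).$$

Next we draw a random problem. With $g$, $W_l$ and $W_l^i$ having independent standard Gaussian entries, let
$$b=\frac{g}{10^3\sqrt d},\qquad A_l=I+\frac{\sigma(W_l+W_l^\top)}{\sqrt{2d}},\qquad B_l^i=\frac{\sigma W_l^i}{\sqrt d}. \tag{5}$$

**Lemma 4.** *There are $\sigma,\tau_0\in(0,10^{-3}]$, depending only on $L$ and $\varrho$, such that with probability at least $1/2$ all data norms are at most $1/200$ and $\theta$ is $\tau_0$-regular. Moreover, Lebesgue almost every $\theta\in\mathcal P$ is $\tau$-regular for some $\tau>0$.*

We fix this $\sigma$. The main estimate says that one state serves very few problems, even though its queries are adaptive.

**Lemma 5.** *For each $\tau\in(0,1]$ there is $C=C(L,\varrho,\tau)$ such that, for every scheme, every fixed state $s$ and every $\eta>0$,*
$$\Pr\big[\theta\in\mathcal P,\ \theta\text{ is }\tau\text{-regular},\ \Delta(s,\theta)\le\eta\big]\le e^{Cq\bar n}\,\eta^N .$$

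When $\Delta$ is small, Eq. (4) gives $2^{l-1}$ approximate linear relations among the answers in $\mathbb R^{n_l}$. Each answer contains fresh Gaussian noise, so each relation costs a factor of roughly $\eta^{n_l}$. The three lemmas are proved in Appendix C.

### 5.3 Main Results

**Theorem 6 (Real numbers).** *Under Assumption A, consider a scheme with $\mathcal S\subseteq\mathbb R^D$, piecewise Lipschitz query rules and $D<N$. The scheme is not exact on $\mathcal P$. More precisely, the following hold for almost every $\theta\in\mathcal P$.*

*(a) Every rest state for $\theta$ is a rest state with non-stationary output, either for $\theta$ or for problems in $\mathcal P$ arbitrarily close to $\theta$.*

*(b) Suppose that $\mathcal S$ is open, that all rules are $C^1$, and that the update $s\mapsto\Phi(s,\theta)$ does not depend on $k$. Then every fixed point at which $I-\partial_s\Phi$ is invertible has a non-stationary output.*

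Part (b) uses neither Definition 2 nor any assumption on the initial state. Whenever such an algorithm converges to a linearly stable fixed point, it converges to a wrong answer.

**Theorem 7 (Bits).** *Under Assumption A, there is $C=C(L,\varrho)$ such that, for every $\epsilon>0$, every finite-state scheme that is $\epsilon$-correct on $\mathcal P$ satisfies*
$$\log_2|\mathcal S|\ge N\log_2(1/\epsilon)-Cq\bar n .$$

Both theorems are proved in Appendix D. For two levels they give the following.

**Corollary 7.1.** *Let $L=2$.*

1. *If $2\le q\le\min(m,n)/128$, every exact scheme on $\mathcal P$ with piecewise Lipschitz query rules stores at least $m+2n-18q$ numbers. In particular, for $m,n\ge512$, no such scheme with the four queries of FSLA saves more than $72$ numbers.*
2. *Every $\epsilon$-correct scheme on $\mathcal P$ with at most $(m+n)\log_2(C_0/\epsilon)$ bits has $q\ge c\min\{\log(1/\epsilon),m,n\}$, where $c>0$ depends only on $\varrho$ and $C_0$.*

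*Proof.* Here $N=m+2n-18q$, which gives Part 1. In Part 2 we may assume $2\le q\le\min(m,n)/128$. Then $N\ge m+3n/2$, and Theorem 7 yields $\frac n2\log_2(1/\epsilon)\le(m+n)(Cq+\log_2C_0)$. ∎

Part 2 shows that a scheme which stores only $\lambda$ and $\omega$ to precision $\epsilon$ needs a loop as long as the truncated Neumann series, up to a constant.

Counting bits is essential when $\epsilon>0$. The penalty $F+\|\partial_\omega G\|^2/(2\epsilon)$ of Mehra and Hamm (2021) has only $m+n$ variables, but its stationary points encode $v=-\partial_\omega G/\epsilon$ in the low-order digits of $\omega$. By Theorem 7, any such saving in dimension is paid back in precision.

Proposition 2 matches Theorem 6 up to the term $6q(2^L-1)$. The next result, proved in Appendix E, shows that both terms of Theorem 7 have the right form, and that loops avoid the exponential cost.

**Proposition 8.** *The following hold on $\mathcal P$.*

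1. *For every integer $p\ge1$ with $25^p\epsilon\le4$, there is an $\epsilon$-correct scheme with $q=p(2^L-1)$ and $\log_2|\mathcal S|\le D^*(\log_2(1/\epsilon)-p)$. It comes to rest from every initial state.*
2. *Nested loops, each of length $O(\log(1/\epsilon))$, find an $\epsilon$-stationary point using $O(\bar n)$ real numbers in total, scratch memory included.*

## 6 Conclusion

We showed that the auxiliary state of FSLA is necessary, and that removing the loops doubles the state at every level. The bounds are tight up to terms linear in the number of queries, and they hold on well-conditioned quadratics without noise. They concern algorithms that have rest states and whose queries are determined by the state and the answers. Methods that keep drawing new probing directions, or that send a penalty parameter to infinity, fall outside this formulation. The proofs also require the outer dimension to be at least $64q$.

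## Appendix A. Preliminary Results

We use four standard facts.

**(F1) Singular values** (Davidson and Szarek 2001, Theorem II.13). Let $W$ be a standard Gaussian $p\times k$ matrix with $k\le p$. For $t>0$, each of the events $\|W\|\ge\sqrt p+\sqrt k+t$ and $s_{\min}(W)\le\sqrt p-\sqrt k-t$ has probability at most $e^{-t^2/2}$.

**(F2) Small balls.** A Gaussian vector with covariance $\varsigma^2I$, in dimension at least $p$, lies in a given ball of radius $r$ with probability at most $(\sqrt e\,r/(\varsigma\sqrt p))^p$. To see this, project to dimension $p$ and multiply the maximal density by the volume of the ball, which is at most $(2\pi er^2/p)^{p/2}$.

**(F3) Adaptive conditioning.** Suppose linear functionals of a standard Gaussian vector are revealed in turn, each chosen from the earlier values. Given these values, the projection of the vector onto the common kernel of the functionals is standard Gaussian on that kernel. This follows by induction from the independence of orthogonal components.

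**(F4) Nets.** For $\eta\le1$, every subset of the unit ball of a $k$-dimensional normed space contains an $\eta$-net of itself with at most $(3/\eta)^k$ points.

## Appendix B. Proof for Proposition 2

Since $\dim\xi_l=n_l+2\dim\xi_{l+1}$, we have $\dim\xi_1=D^*$.

By downward induction, $\mathcal L_l$ is a sum of terms $\nabla^kF_j(x)[z_1,\dots,z_k]$ with $k\le L-l$. Here $x$ and the $z_i$ come from a list of $2^{L-l}$ vectors that are linear in the variables. Indeed, differentiating along $\nu_l$ adds one vector to the list for each old one. Hence $2^{L-1}$ queries determine $\nabla\mathcal L_1$.

We next prove the following claim by downward induction. Near the solution there is a smooth map $\xi_l^*(x_1,\dots,x_{l-1})$ on which $\nabla_{\xi_l}\mathcal L_l=0$ and whose $x$-coordinates are the responses. Moreover, for suitable $\alpha_l,\dots,\alpha_{L-1}$, all eigenvalues of $J_l=\Gamma_l\nabla^2_{\xi_l}\mathcal L_l$ at the solution have positive real part.

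For $l=L$ this is nondegeneracy. Let $l<L$. The matrix $\nabla^2_{\xi_{l+1}}\mathcal L_{l+1}$ is invertible near the solution, because $J_{l+1}$ is. So $\mathcal L_l$ is critical in $(\xi_{l+1},\nu_l)$ at
$$\xi_{l+1}=\xi_{l+1}^*,\qquad\nu_l=-(\nabla^2_{\xi_{l+1}}\mathcal L_{l+1})^{-1}\nabla_{\xi_{l+1}}F_l .$$
Along these points $\mathcal L_l=f_l$, and the chain rule gives $\nabla_{x_l}\mathcal L_l=\nabla_{x_l}f_l$. Setting $x_l$ to its response defines $\xi_l^*$.

Splitting $\xi_l$ into $x_l$ and the rest, write
$$J_l=\begin{pmatrix}\alpha_lP_{11}&\alpha_lP_{12}\\P_{21}&P_{22}\end{pmatrix}.$$
The block $P_{22}$ is block triangular with both diagonal blocks equal to $J_{l+1}$. Differentiating the identity $\nabla_{x_l}\mathcal L_l=\nabla_{x_l}f_l$ gives $P_{11}-P_{12}P_{22}^{-1}P_{21}=\nabla^2_{x_l}f_l\succ0$.

As $\alpha_l\to0$, all but $n_l$ eigenvalues of $J_l$ tend to those of $P_{22}$. Also
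$$\alpha_l^{-n_l}\det(J_l-\alpha_l\zeta I)\to\det(P_{22})\det(\nabla^2_{x_l}f_l-\zeta I)$$
locally uniformly in $\zeta\in\mathbb C$. By Hurwitz's theorem, the other $n_l$ eigenvalues, divided by $\alpha_l$, tend to those of $\nabla^2_{x_l}f_l$. The claim follows for small $\alpha_l$.

For small $\gamma$, the Jacobian $I-\gamma J_1$ has spectral radius below one, which gives local linear convergence. For a quadratic problem, $\nabla\mathcal L_1$ is affine with invertible derivative, so it has exactly one zero. Since $\Gamma_1$ is invertible, this zero is the only fixed point. ∎

## Appendix C. Proofs for the Lemmas

### C.1 Proof for Lemma 3

If $\Delta=0$, take $E=0$. Otherwise let $l$ and $w$ attain $\Delta$, and put $V=V_l(s,\theta)$. Choose a unit vector $y\perp V$ with $\langle y,x^w\rangle=\Delta$. For $u\in\mathcal W_l$ let $a_u=\langle y,x^u\rangle$, so that $\|a\|\ge\Delta$. Let $\bar u$ be $u$ with every letter flipped, and put
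$$K=\sum_{u\in\mathcal W_l}a_uS^{\bar u}.$$

By regularity of $X_l'$, we have $\|Kc\|\ge\tau\|a\|$ for every unit vector $c\in\operatorname{span}(e_1,\dots,e_{2q+1})$. The space $V+\operatorname{span}\{x^u:u\in\mathcal W_l\}$ has dimension at most $q+2^{l-1}\le2q$. We can therefore choose such a $c$ with $Kc$ orthogonal to this space. Define
$$y'=Kc/\|Kc\|,\qquad E=yy'^\top+y'y^\top .$$
Then $\|E\|\le2$, $EV=0$ and $Ex^u=a_uy'$.

The answers depend on $A_l$ only through its products with the $l$-th blocks of the queries. By induction on $j$, the queries and the answers are therefore the same on $\theta_t$ and on $\theta$.

Mark the quantities of $\theta_t$ by $(t)$. We have $M_l(t)-M_l=tE$. For $2\le j\le l$, Eq. (2) and the identity $M_j^{-1}-M_j(t)^{-1}=M_j(t)^{-1}(M_j(t)-M_j)M_j^{-1}$ give
$$M_{j-1}(t)-M_{j-1}=\sum_{i=0}^1S_j^{1-i}(t)^\top\big(M_j(t)-M_j\big)S_j^i. \tag{6}$$
Put $K(t)=\sum_ua_uS^{\bar u}(t)$. Iterating Eq. (6), we obtain
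$$\nabla f(\lambda^*;\theta_t)=(M_1(t)-M_1)\lambda^*=t\sum_uS^{\bar u}(t)^\top Ex^u=t\,K(t)^\top y' .$$

By Eqs. (3) and (6), $\|M_j(t)-M_j\|\le2t$ for all $j\le l$. The same identity for the inverses then gives $\|S_j^i(t)-S_j^i\|\le4t\cdot0.02$. Each $S^u$ is a product of $l-1$ factors of norm at most $0.02$, and there are $2^{l-1}$ words. Thus
$$\|K(t)-K\|\le4t(l-1)(0.04)^{l-1}\|a\|\le t\|a\| .$$
Finally,
$$\|K(t)^\top y'\|\ge\langle K(t)c,y'\rangle\ge\|Kc\|-t\|a\|\ge(\tau-t)\Delta.\qquad∎$$

### C.2 Proof for Lemma 4

Apply (F1) with $t=\sqrt d/2$ to the at most $3L$ Gaussian arrays in Eq. (5). Since $d\ge2^{L+6}$, the failure probability is at most $3Le^{-d/8}<0.01$. Outside this event, $\|b\|\le1/400$ and all other data norms are at most $4\sigma\le1/200$.

Let $\tilde X_l$ and $\tilde X_l'$ be $X_l$ and $X_l'$ with every $M_j^{-1}$ replaced by $I$. Then $\tilde X_1=b$ and $\tilde X_1'=[e_1,\dots,e_{2q+1}]$. Up to the order of the columns, both sequences satisfy
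$$\tilde X_l=[B_l^0\tilde X_{l-1},\ B_l^1\tilde X_{l-1}].$$
Write $\tilde X_{l-1}=OH$, where $O$ has orthonormal columns and $H$ is square. Then $\tilde X_l=[B_l^0O,B_l^1O]\operatorname{diag}(H,H)$.

Given $\tilde X_{l-1}$, the first factor is $\sigma/\sqrt d$ times a standard Gaussian matrix. It has $n_l$ rows and at most $2^{l-1}(2q+1)\le n_l/16$ columns. By (F1) with $t=\sqrt{n_l}/4$, its smallest singular value is at least $\sigma/(2\sqrt\varrho)$, except with probability $e^{-n_l/32}$. In the same way, $\|b\|\ge10^{-3}/(2\sqrt\varrho)$ except with probability $e^{-n_1/32}$.

These probabilities sum to at most $2\sum_le^{-2^lq}<0.05$. Outside these events,
$$s_{\min}(\tilde X_l),\ s_{\min}(\tilde X_l')\ \ge\ 10^{-3}\sigma^{l-1}(2\sqrt\varrho)^{-l}. \tag{7}$$

Eq. (3) gives $\|M_j^{-1}-I\|\le16\sigma$. Each block of $X_l$ and $X'_l$ contains $l-1$ factors $B_j^i$, each of norm at most $4\sigma$. Hence $\|X_l-\tilde X_l\|$ and $\|X_l'-\tilde X_l'\|$ are at most $C_L\sigma^l$, with $C_L$ depending only on $L$. Choose $\sigma$ so small that this is at most half the right side of Eq. (7) for every $l$. The first claim follows, with $\tau_0$ equal to half the right side at $l=L$.

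The function $\prod_l\det(X_l^\top X_l)\det(X_l'^\top X_l')$ is real analytic on the connected open set $\mathcal P$. It is not identically zero by the first claim, so its zero set is null. ∎

### C.3 Proof for Lemma 5

Constants $C_1,C_2,\ldots\ge1$ depend only on $L$, $\varrho$ and $\tau$. We may assume $\eta\le\tau2^{-L-1}$. For larger $\eta$ the claimed bound exceeds one once $C$ is large, because $N\le2^L\bar n$.

**Step 1: a stronger oracle.** In round $0$ we reveal $b$. In round $j\ge1$ we choose, for each $l$, a unit vector $u_{l,j}$ orthogonal to $u_{l,1},\dots,u_{l,j-1}$ such that
$$\mathcal U_{l,j}=\operatorname{span}(u_{l,1},\dots,u_{l,j})$$
contains the $l$-th block of $z_j$. We use Gram–Schmidt. If the block is already spanned, we use the first standard basis vector outside $\mathcal U_{l,j-1}$ in its place. We then reveal those of the vectors
$$A_lu_{l,j},\qquad B_l^iu_{l-1,j},\qquad(B_{l+1}^i)^\top u_{l+1,j}\qquad(i=0,1)$$
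that are defined. The revealed vectors determine all the oracle answers.

Let $Y_l$ have as columns the vectors revealed at level $l$, in the order of revelation. It has at most $5q$ columns. On $\mathcal P$ we have $\|Y_l\|\le2$, since its columns form one block of norm at most $1.01$ and at most four blocks of norm at most $0.01$.

The *fresh part* of a column from round $j$ is its projection onto $\mathcal U_{l,j}^\perp$, where $\mathcal U_{l,0}=\{0\}$. Condition on the rounds before $j\ge1$. This fixes all $u_{l,j}$. By (F3), the compressions of the matrices $A_l$ and $B_l^i$ to the complements of the earlier query spaces are independent and keep their prior laws.

Write these compressions in orthonormal bases that start with the vectors $u_{l,j}$. The fresh parts of round $j$ are then the first column of each $A$-block, and the first column and first row of each $B$-block, always without the corner entry. These sets of entries are disjoint. The fresh parts are therefore conditionally independent isotropic Gaussians, of dimension at least $n_l-q$ and variance $\sigma^2/d$ per coordinate. The vector $b$ has at least this variance.

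Since $n_l-q\ge d/(2\varrho)$, (F2) gives the following. Given the earlier rounds and the earlier fresh parts of its own round, a fresh part at level $l$ lies in any prescribed ball of radius $r$ with probability at most
$$(C_1r)^{n_l-q}. \tag{8}$$

**Step 2: relations among the answers.** Suppose that the event in the lemma occurs. Let $\hat x^w$ be the projection of $x^w$ onto $\mathcal U_{l,q}\supseteq V_l$. Then $\|\hat x^w-x^w\|\le\eta$, and hence $\|R^w(\hat x)\|\le2\eta$.

By Eq. (4), each $R^w(\hat x)$ is a combination of the columns of $Y_l$. Thus
$$[R^w(\hat x)]_{w\in\mathcal W_l}=Y_lH_l,\qquad\|Y_lH_l\|\le2^L\eta ,$$
for a matrix $H_l$ with $2^{l-1}$ columns. The rows of $H_l$ that multiply the vectors $A_lu_{l,j}$ hold the coordinates of the $\hat x^w$ in an orthonormal basis. Therefore
$$s_{\min}(H_l)\ge s_{\min}\big([\hat x^w]_w\big)\ge\tau-2^L\eta\ge\tau/2 .$$

The matrix $H_l(H_l^\top H_l)^{-1/2}$ has orthonormal columns. By (F4), such matrices have a fixed $\eta$-net in spectral norm of size at most $(3/\eta)^{5q2^{l-1}}$. So there are net elements $O_1,\dots,O_L$ with
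$$\|Y_l\|\le2\quad\text{and}\quad\|Y_lO_l\|\le C_2\eta\qquad\text{for all }l. \tag{9}$$

**Step 3: the probability of fixed relations.** Fix $O_1,\dots,O_L$ and consider one level $l$. Let $y_1,\dots,y_k$ be the columns of $Y_l$, and let $o_1^\top,\dots,o_k^\top$ be the rows of $O_l$. Define the deterministic quantities
$$\Sigma_i=\eta^2I+\sum_{j>i}o_jo_j^\top,\qquad h_i=\Sigma_i^{-1}o_i,\qquad t_i=o_i^\top h_i .$$
Then $t_i=h_i^\top\Sigma_ih_i=\eta^2\|h_i\|^2+\sum_{j>i}(o_j^\top h_i)^2$. Hence Eq. (9) implies
$$\Big\|t_iy_i+\sum_{j<i}(o_j^\top h_i)y_j\Big\|
\le\|Y_lO_lh_i\|+\Big\|\sum_{j>i}(o_j^\top h_i)y_j\Big\|\le(C_2+2)\sqrt{t_i}.$$

Apply the projection that defines the fresh part of $y_i$. If $t_i>0$, this fresh part must lie in a ball of radius $(C_2+2)/\sqrt{t_i}$. The center is determined by the earlier rounds and the earlier fresh parts of the same round. By Eq. (8), the conditional probability of this requirement is at most
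$$\min\{1,C_3/\sqrt{t_i}\}^{n_l-q}\le\big(\sqrt2\,C_3/\sqrt{1+t_i}\big)^{n_l-q}.$$
If $t_i=0$, the last bound is at least one and holds trivially.

The matrix determinant lemma gives $\det\Sigma_{i-1}=(1+t_i)\det\Sigma_i$. Also $\Sigma_0=(1+\eta^2)I$ and $\Sigma_k=\eta^2I$, both of order $2^{l-1}$. Therefore
$$\prod_i(1+t_i)^{-1/2}\le\eta^{2^{l-1}}.$$
Multiply the conditional probabilities over all columns of all levels, in the order of revelation. The probability of Eq. (9) is at most $\prod_l\big(C_4^q\eta^{2^{l-1}}\big)^{n_l-q}$.

**Step 4: union bound.** Summing over the nets, the probability in the lemma is at most
$$\prod_l(3/\eta)^{5q2^{l-1}}\big(C_4^q\eta^{2^{l-1}}\big)^{n_l-q}\le e^{Cq\bar n}\eta^{N}.\qquad∎$$

## Appendix D. Proofs for the Theorems

### D.1 Proof for Theorem 6

We first show that, for almost every $\theta\in\mathcal P$,
$$\Delta(s,\theta)>0\qquad\text{for all }s\in\mathcal S. \tag{10}$$

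Choose one Lipschitz piece of each query rule, and extend it to a Lipschitz map on the whole space by Kirszbraun's theorem. There are countably many such choices. For each $(s,\theta)$, the original queries agree with those of one choice. It therefore suffices to treat Lipschitz rules with $\mathcal S=\mathbb R^D$.

The answers are polynomials in the queries, with coefficients bounded on $\mathcal P$. So the queries are Lipschitz in $s$ on every ball, uniformly over $\theta\in\mathcal P$.

For an integer $a\ge1$, let $\Omega_a$ be the set of $(1/a)$-regular problems with the following property. For some $s$ with $\|s\|\le a$, every $x^w$ is a combination of the corresponding blocks of the queries with coefficients in $[-a,a]$.

Take an $\eta$-net of the ball $\|s\|\le a$ with at most $(3a/\eta)^D$ points. If $\theta\in\Omega_a$, the net point $s'$ nearest to such an $s$ has $\Delta(s',\theta)\le C_a\eta$, where $C_a$ is independent of $\theta$ and $\eta$. By Lemma 5, $\Omega_a$ has outer probability $O(\eta^{N-D})$. Letting $\eta\to0$ shows that it has probability zero.

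The law in Eq. (5) has a positive density, so each $\Omega_a$ is Lebesgue null. Every regular problem that violates Eq. (10) lies in some $\Omega_a$. Together with Lemma 4, this proves Eq. (10) for almost every $\theta$. Call a problem *typical* if it is regular and satisfies Eq. (10).

*Part (a).* Let $s$ be a rest state for a typical $\theta$ whose output is stationary. The output then equals $\lambda^*$. By Lemma 3, $s$ is also a rest state for $\theta_t$ with the same output, and $\nabla f(\lambda^*;\theta_t)\ne0$ for all small $t>0$. This proves (a). An exact scheme has a rest state for every $\theta$, so the scheme is not exact.

*Part (b).* Consider the pairs $(s,\theta)$ with $\Phi(s,\theta)=s$ and $I-\partial_s\Phi$ invertible. By the implicit function theorem, they are covered by countably many $C^1$ graphs $s=\varphi(\theta)$ of locally unique fixed points. On one such graph, define the $C^1$ function
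$$\psi(\theta)=\nabla f\big(\hat\lambda(\varphi(\theta),\theta);\theta\big).$$

Let $\theta$ be typical with $\psi(\theta)=0$, and apply Lemma 3 at $s=\varphi(\theta)$. The state $s$ remains fixed for $\theta_t$, so local uniqueness gives $\varphi(\theta_t)=s$ for small $t$. Hence $\|\psi(\theta_t)\|\ge t(\tau-t)\Delta(s,\theta)$, and the derivative of $\psi$ at $\theta$ is nonzero.

The zeros of $\psi$ with nonzero derivative lie locally in $C^1$ hypersurfaces, so they form a null set. Thus $\psi$ vanishes only on a null set. Taking the union over the graphs proves (b). ∎

### D.2 Proof for Theorem 7

Let $\theta$ lie in the event of Lemma 4, and let $s$ be a rest state with output $\hat\lambda$. Apply Lemma 3 with $t=\tau_0/2$. Since $\|tE\|\le10^{-3}$, we have $\theta_t\in\mathcal P$.

The state $s$ is also at rest for $\theta_t$, with the same output. So $\hat\lambda$ is $\epsilon$-stationary for both problems. By Lemma 3 and Eq. (3),
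$$\frac{\tau_0^2}{4}\Delta(s,\theta)\le\|\nabla f(\lambda^*;\theta_t)\|\le\epsilon+1.02\,\|\hat\lambda-\lambda^*\|\le\epsilon+\frac{1.02}{0.98}\,\epsilon\le3\epsilon .$$

Thus, with probability at least $1/2$, $\theta$ is $\tau_0$-regular and some state has $\Delta\le12\epsilon/\tau_0^2$. Lemma 5 and a union bound over the states give
$$\tfrac12\le|\mathcal S|\,e^{Cq\bar n}\,(12\epsilon/\tau_0^2)^N .$$
Take logarithms and use $N\le2^L\bar n$ to absorb the constants. ∎

## Appendix E. Proof for Proposition 8

*Part 1.* Give families $\xi=(\xi^w)$ the norm $|\xi|=\max_w\|\xi^w\|$, and put $\Psi(\xi)=\xi-R(\xi)$. By Eq. (4), $\Psi$ maps the unit ball into itself, fixes $x$, and contracts distances by the factor $1/25$. In particular,
$$0.96\,|\xi-x|\le|R(\xi)|\le1.04\,|\xi-x| .$$
One evaluation of $\Psi$ takes $2^L-1$ queries, namely each $\xi^w$ placed alone in its block.

Let $\delta=25^p\epsilon/4\le1$, and store each $\xi^w$ in a $\delta$-net of the unit ball. If $|R(\xi)|\le3\delta$, leave the state unchanged. Otherwise round $\Psi(\xi)$ to the nets. In both cases, output the level-one component of $\Psi^p(\xi)$.

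A rounding step gives $|\xi^+-x|\le|\xi-x|/25+\delta$. The test passes once $|\xi-x|\le2\delta$, so every run eventually passes it and stops. In particular, every rest state passes it. At a rest state we therefore have $|\xi-x|\le3.2\delta$, and
$$\|\nabla f(\hat\lambda)\|\le1.02\cdot25^{-p}\cdot3.2\delta\le\epsilon .$$
By (F4), $|\mathcal S|\le\big(12/(25^p\epsilon)\big)^{D^*}\le(2^{-p}/\epsilon)^{D^*}$.

*Part 2.* Define $\mathrm{Solve}_l(y)$ by starting from $u=0$ and repeating $p$ times
$$u\leftarrow y+(I-A_l)u+\sum_{i=0}^1(B_{l+1}^{1-i})^\top\,\mathrm{Solve}_{l+1}(B_{l+1}^iu).$$
The sum is absent for $l=L$. The two recursive calls run one after the other, so each level holds a constant number of vectors and counters.

The procedure applies the matrix $T_l=\sum_{k<p}(I-\tilde M_l)^k$, where
$$\tilde M_l=A_l-\sum_i(B_{l+1}^{1-i})^\top T_{l+1}B_{l+1}^i .$$
Induction gives $\|I-\tilde M_l\|\le1/50$ and $\|T_l\|\le2$. Hence
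$$\|T_l-M_l^{-1}\|\le\|T_l-\tilde M_l^{-1}\|+4\|\tilde M_l-M_l\|\le2\cdot50^{-p}+10^{-3}\|T_{l+1}-M_{l+1}^{-1}\| .$$
Therefore $\|T_1-M_1^{-1}\|\le3\cdot50^{-p}$, and $\mathrm{Solve}_1(b)$ is $\epsilon$-stationary for $p=O(\log(1/\epsilon))$. ∎

## Appendix F. Bounded Outer Gradients

Let $L=2$. Our quadratic $G$ meets the assumptions of Li, Gu and Huang (2022), but they also require $\nabla F$ to be bounded. Write $F=\frac12\|\lambda\|^2+Q$, and replace $F$ by
$$\tilde F=\phi(\lambda)+\chi(\lambda,\omega)\,Q .$$
Here $\phi$ and $\chi$ are fixed smooth functions:

- $\phi$ is radial and increasing with bounded Hessian. It equals $\frac12\|\lambda\|^2$ on the unit ball, and $1\le\|\nabla\phi\|\le2$ outside it.
- $\chi$ takes values in $[0,1]$ and has $\|\nabla\chi\|\le2$. It equals $1$ on the ball of radius $2$ and vanishes outside the ball of radius $3$.

Then $\nabla\tilde F$ is bounded and Lipschitz. On the ball of radius $3$ we have $|Q|\le0.12$ and $\|\nabla Q\|\le0.07$, so $\|\nabla(\chi Q)\|\le0.31$ everywhere.

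Recall that $\omega_\lambda=S_2^0\lambda$ with $\|S_2^0\|\le0.02$. The old and new outer objectives therefore agree for $\|\lambda\|\le1$, and both have gradient norm above $1/2$ elsewhere. For $\epsilon\le1/2$ they have the same $\epsilon$-stationary points.

Every answer for $\tilde F$ is a fixed smooth function of the queries and the answers for $F$. A scheme for the modified problems thus gives a scheme for $\mathcal P$ with the same states, queries and regularity. Hence Theorems 6 and 7 also hold under the assumptions for which FSLA was designed.
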